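# Which Games Stay Stackelberg Resilient under Repetition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game is Stackelberg resilient if its equilibrium payoffs do not change when the agents make absolute commitments, in any order. Mechanisms are rarely used only once, so we call a game *reusable* if all its finite repetitions are resilient. We study finite games of perfect information without chance moves that have a unique pure subgame perfect payoff vector.

We show that reusability is decidable in polynomial time for two agents and undecidable for three. If resilience is also required when only some agents can commit, the problem is decidable for three agents and undecidable for four. With a single commitment it is decidable for any number of agents, while with two it is undecidable. We also determine exactly how many trades an optimistic escrow mechanism can withstand. In particular, the escrow mechanism known to be resilient is not reusable.

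## 1 Introduction

We study whether resilience to absolute commitments survives the repeated use of a mechanism. An absolute commitment cannot be revoked, and it may depend on the commitments that other agents make later. It may also cover many interactions at once, so that a threat in one of them extracts a concession in another.

Consider a shop that pays 8 for an item worth 10 to it. The payment is held in escrow until the shop confirms delivery. In a single trade, the supplier cannot obtain a false confirmation by threatening to withhold the item, since the shop would rather lose its surplus of 2 than pay 8 for nothing. If six trades are planned, however, the supplier can deploy the following contract.

> "*Commit to confirming one delivery that I will not make, or I will deliver nothing at all.*"

Five honest trades are worth more to the shop than the false confirmation costs, so it complies. An auditor who examined one trade would have missed this attack. We ask how many rounds the auditor must examine. For two agents there is a simple bound. For three, no computable bound exists.

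We use the commitment model of Hall-Andersen and Schwartzbach [HAS21]. Landis and Schwartzbach [LS24] defined Stackelberg resilience in this model. They give hardness results up to PSPACE, an efficient test for two agents with perfect information, and a resilient escrow mechanism, and they ask how to design further resilient mechanisms. Their results concern a single play, for which resilience can be decided by expanding the commitments.

Collina, Arunachaleswaran and Kearns [CAK23] study Stackelberg commitments in repeated games with a given horizon. They give approximation algorithms for two players and prove NP-hardness for three. Brice, Raskin and van den Bogaard [BRvdB23] prove undecidability for a leader facing two other players in energy games, which are played forever on a graph of states. Our games are finite, and all their rounds are identical.

Our encoding of cellular automata in winning positions is in the spirit of Larsson and Wästlund [LW13]. It uses a variant of robot games on the integer line, which are decidable when the arrival time is unconstrained [AR13]. Enforcing play by rewards and punishments in the final rounds is an idea of Benoît and Krishna [BK85].

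### 1.1 Our Results

Throughout, games are finite, with perfect information and no chance moves, and equilibria are pure and subgame perfect. The game $G$ has a unique equilibrium payoff vector. We write $G^T$ for $T$ consecutive plays of $G$ with the payoffs added. Commitments are made before the first round.

We call $G$ *$k$-reusable* if every $G^T$ is resilient to $k$ commitments. It is *reusable* if this holds when all agents commit, and *strongly reusable* if it holds for every $k$.

**Theorem 1 (Undecidability, Corollary 13).** *Reusability and 2-reusability are undecidable for three agents. Strong reusability is undecidable for four agents.*

The attacks in the reduction do not depend on tie-breaking: the attacker strictly gains in every equilibrium. The set of vulnerable horizons can also be irregular. We obtain a three-agent game for which it is exactly the set of primes.

None of the numbers in Theorem 1 can be lowered.

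**Theorem 2 (Tightness, Theorems 7, 14 and 15).** *For two agents, reusability is decidable in polynomial time. For three agents, strong reusability is decidable. For any number of agents, 1-reusability is decidable.*

Finally, we consider *optimistic* escrows, in which the seller can decline to trade and a confirmation by the buyer is not checked.

**Theorem 3 (Escrow, Theorem 8).** *Let the buyer have value $y$ and pay price $p$. No optimistic escrow is resilient over $T\ge y/(y-p)$ trades, and there is one that is resilient for every smaller $T$.*

## 2 Preliminaries

Payoffs are rational, and $E(H)$ denotes the set of equilibrium payoff vectors of a game $H$. Equilibria of disjoint subgames can always be extended to an equilibrium of $H$ by backward induction.

Strategies of some agents *force* a property if every play consistent with them has it. By Zermelo's theorem, either a coalition can force a given property or the other agents can force its negation. Let $v_j(H)$ be the largest payoff that agent $j$ can guarantee. The other agents can then jointly hold $j$ to at most $v_j(H)$.

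### 2.1 Absolute Commitments

A *cut* for agent $i$ keeps a nonempty set of moves at every node owned by $i$. The *empty cut* keeps all moves. In the game $C_i(H)$, agent $i$ chooses a cut of $H$, and what remains of $H$ is played. For a list $P=(p_1,\dots,p_k)$ of distinct agents, let
$$C_P(H)=C_{p_1}(C_{p_2}(\cdots C_{p_k}(H))).$$
We call $p_1$ the *leader*.

A play of $C_P(H)$ consists of $k$ commitments followed by a play in a copy of $H$. An agent may cut different copies differently, and can therefore condition on later commitments. An agent *commits to* a strategy $\sigma$ of $H$ if it keeps only the moves of $\sigma$ in every copy. Every equilibrium of $C_P(H)$ gives each agent $j$ at least $v_j(H)$.

Following [LS24], an $n$-agent game $H$ is *$k$-resilient* if $E(C_P(H))=E(H)$ for all lists of length $k$. It is *resilient* if it is $n$-resilient. We need one tool for attacks and one for defences.

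**Lemma 4.** *Suppose the leader $i$ has a cut after which some $x\neq0$ with $x_i\ge0$ is an equilibrium payoff. Then $E(C_P(H))\ne\{0\}$.*

*Proof.* Extend that equilibrium to $C_P(H)$, breaking a tie at the root in favour of this cut. The resulting payoff is $x$, or it gives $i$ more than $x_i$. ∎

**Lemma 5.** *Let $i\in P$, and let $j\ne i$ be an agent who does not precede $i$ in $P$. Let $\sigma,\sigma'$ be strategies of $i$ in $H$, and $\tau$ a strategy of $j$, such that*

1. *$\sigma$ and $\tau$ together force "$u_i\ge a$ and $u_j\ge b$", and*
2. *$\sigma'$ forces "$u_i\ge a$ or $u_j<b$".*

*If $j\in P$ or $\sigma=\sigma'$, then every equilibrium of $C_P(H)$ gives $i$ at least $a$.*

*Proof.* Agent $i$ can make the cut that follows $\sigma$ if $j$ commits to $\tau$, and follows $\sigma'$ otherwise. Then $j$ can secure $b$, by committing to $\tau$ if $j\in P$ and by playing $\tau$ if not. So every equilibrium after this cut has $u_j\ge b$. Its play follows $(\sigma,\tau)$ or $\sigma'$, and in both cases $u_i\ge a$. ∎

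## 3 Reusable Games

In this section, we define reusability and settle the case of two agents.

**Definition (Reusability).** An $n$-agent game $G$ with a unique equilibrium payoff vector is *$k$-reusable* if $G^T$ is $k$-resilient for every $T\ge1$. It is *reusable* if it is $n$-reusable, and *strongly reusable* if it is $k$-reusable for all $1\le k\le n$.

Except in Section 4, we shift and scale payoffs so that $E(G)=\{0\}$ and all payoffs are integers in $[-U,U]$, with $U\ge1$. Write $v_j=v_j(G)$, so $v_j\le0$. Induction on $T$ gives $E(G^T)=\{0\}$ and $v_j(G^T)=Tv_j$.

The next lemma is essentially the two-agent inducible region of [HAS21], with ties taken into account.

**Lemma 6.** *Let $H$ have two agents $i,j$, with $E(H)=\{0\}$. Then $E(C_{(i,j)}(H))\neq\{0\}$ if and only if $H$ has a leaf with payoff $x\ne0$ such that $x_i\ge0$ and $x_j\ge v_j(H)$. If there is no such leaf, then also $E(C_i(H))=\{0\}$.*

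*Proof.* Given such a leaf, let $i$ play towards it if $j$ commits to doing so, and hold $j$ to $v_j(H)$ otherwise. Then Lemma 4 applies.

Conversely, let $(\sigma,\tau)$ be an equilibrium of $H$ in which $j$ breaks all ties against $i$. By backward induction, its payoff $0$ maximizes $(u_j,-u_i)$ lexicographically among the plays consistent with $\sigma$. So $\sigma$ forces "$u_i\ge0$ or $u_j<0$". By Lemma 5, every equilibrium payoff $x$ of $C_i(H)$ or $C_{(i,j)}(H)$ has $x_i\ge0$. It also has $x_j\ge v_j(H)$. ∎

**Theorem 7.** *A two-agent game $G$ fails to be reusable if and only if one of the following holds.*

- *(a) For some ordering $i,j$ of the agents, there is a leaf payoff $\ell\ne0$ with $\ell_i\ge0$, and either $\ell_j\ge0$ or $v_j<0$.*
- *(b) There are leaf payoffs $(a,-b)$ and $(-c,d)$ with $a,b,c,d>0$ and $ad>bc$.*

*In that case, no $G^T$ with $T\ge2U$ is resilient. Otherwise $G$ is strongly reusable. In particular, both properties are decidable in polynomial time.*

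*Proof.* Let $T\ge 2U$. In case (a), take $x=\ell$. In case (b), take $x=c(a,-b)+a(-c,d)=(0,ad-bc)$. After padding with rounds of payoff $0$, this is a leaf payoff of $G^T$ to which Lemma 6 applies.

Conversely, let $x\neq0$ be a sum of $T$ leaf payoffs, for any $T$, with $x_i\ge0$ and $x_j\ge Tv_j$. Some nonzero summand has $\ell_i\ge0$, so (a) holds if $v_j<0$. If $v_j=0$, then $x\ge0$. By Carathéodory's theorem, $x$ is a positive combination of at most two nonzero leaf payoffs. Either one of them is nonnegative, giving (a), or they have the signs in (b). In the latter case, $x\ge0$ and $x\ne0$ imply $ad>bc$.

Strong reusability follows from the last sentence of Lemma 6. ∎

## 4 Escrow under Repetition

In this section, we show that the attack from the introduction is unavoidable. A buyer $B$ with value $y$ trades with a seller $S$ with value $c$ at price $p$, where $y>p>c>0$. We list the buyer's payoff first.

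An *optimistic escrow* is a two-agent game with unique equilibrium payoff $(y-p,\,p-c)$, with $v_B\le0$, and with a leaf of payoff $(-p,p)$. The second condition says that the buyer gains nothing if the seller declines to trade. The third says that the buyer can confirm a delivery that did not happen.

The mechanism of Schwartzbach [Sch21], as modelled and proved resilient in [LS24], is an optimistic escrow. By the next theorem, two trades suffice to break it whenever $y\ge2p$.

**Theorem 8.** *If $G$ is an optimistic escrow and $T\ge y/(y-p)$, then $G^T$ is not resilient. There is an optimistic escrow for which $G^T$ is resilient whenever $T<y/(y-p)$.*

*Proof.* Consider $T-1$ honest trades and one leaf $(-p,p)$. The seller gets $c$ more than in equilibrium, and the buyer gets $T(y-p)-y\ge0\ge Tv_B$. Lemma 6 applies, after shifting payoffs.

For tightness, take the mechanism of [Sch21] with an error-free arbiter and a deposit $\lambda>0$. The seller sends the item or not, the buyer accepts or disputes, and after a dispute the seller forfeits or counters. The payoffs are:

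| | accept | dispute, forfeit | dispute, counter |
|---|---|---|---|
| sent | $(y-p,\ p-c)$ | $(y,\ -c)$ | $(-p-\lambda,\ p-c)$ |
| not sent | $(-p,\ p)$ | $(0,\ 0)$ | $(0,\ -\lambda)$ |

This is an optimistic escrow with $v_B=0$ and $v_S=p-c$. The equilibrium maximizes the sum of the payoffs, so Lemma 6 rules out an attack led by the buyer.

Now take a play of $G^T$ whose payoff differs from the equilibrium payoff and gives the seller at least $T(p-c)$. Suppose it uses the leaf $(-p,p)$ exactly $a$ times and the leaf $(y,-c)$ exactly $b$ times. Relative to an honest trade, these leaves change the payoffs by $(-y,c)$ and $(p,-p)$. No other leaf benefits either agent. Hence $ac\ge bp$, so $a>b$ or $a=b=0$.

If $a>b$, the buyer loses at least $ay-bp\ge y$. If $a=b=0$, the play must use the leaf $(-p-\lambda,p-c)$, and again the buyer loses at least $y$. The buyer therefore gets at most $T(y-p)-y<0$, and Lemma 6 rules out an attack led by the seller. ∎

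## 5 Undecidability of Reusability

With two agents, the strongest threat is simply $T$ times the strongest threat in one round. With three, a threat against one agent may need the cooperation of another, for which the attacker and the target compete. We will make this competition simulate a cellular automaton.

### 5.1 A Counter Game

Let $\mathcal D$ be a finite family of finite nonempty sets of integers. In each round, one side picks $D\in\mathcal D$, the other picks $d\in D$, and $d$ is added to a counter. Define
$$W_0=\{1,2,3\},\qquad W_{t+1}=\{z\in\mathbb Z: z+D\subseteq W_t\text{ for some }D\in\mathcal D\}.$$
From a value in $W_t$, the side picking sets can force the counter to lie in $\{1,2,3\}$ after exactly $t$ rounds. From any other value, the side picking numbers can prevent this.

An *array* consists of a finite state set $Q$ with a blank $\square$, a nonempty set $F\subseteq Q$, a nonempty word $w$ over $Q$, and a rule $\delta:(Q\cup\{\vdash\})\times Q\times Q\to Q$ with $\delta(\square,\square,\square)=\square$. Its cells $1,2,\dots$ initially hold $w$ followed by blanks. In each step, every cell applies $\delta$ to its left neighbour, itself and its right neighbour. The left neighbour of cell 1 is the marker $\vdash$.

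The array *fires at time $t$* if $t\ge2$ and cell 1 is in $F$ after $t-2$ steps. Arrays simulate Turing machines by storing the head and its state in the scanned cell. Thus the halting problem reduces to asking whether an array ever fires.

**Lemma 9.** *Given an array, one can compute $\mathcal D$ such that every $W_t$ consists of nonnegative integers, and $0\in W_t$ if and only if the array fires at time $t$. Moreover, some $D^+\in\mathcal D$ has $\min D^+\ge4$.*

*Proof.* Give the symbols $a\in Q\cup\{\vdash,\dashv\}$ distinct even codes $e(a)\ge4$, and let $M$ be an even number larger than all codes. Encode words by
$$[a_0\cdots a_m]=\bigcup_{i=0}^m\big(iM+\{1,2,e(a_i)\}\big).$$
Let $r_s$ be the contents of the first $|w|+s+1$ cells after $s$ steps, enclosed in $\vdash$ and $\dashv$. The last of these cells is blank, as are all later ones. Consider the rules
$$
\begin{aligned}
\{1,2,3\}&\to M+[r_0],\\
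[\vdash]&\to[\vdash],\\
[\dashv]&\to[\square\dashv],\\
[abc]&\to M+[\delta(a,b,c)]&&(a\in Q\cup\{\vdash\},\ b\in Q,\ c\in Q\cup\{\dashv\}),\\
[\vdash f]&\to\{-M\}&&(f\in F),
\end{aligned}
$$
where $\delta$ reads $\dashv$ as a blank. Let $\mathcal D$ consist of the sets $X-y$, for all rules $X\to Y$ and all $y\in Y$. The last rule provides $D^+$. By definition, $W_{t+1}$ is the union of the sets $h+Y$ over all rules $X\to Y$ and integers $h$ with $h+X\subseteq W_t$.

We claim that $W_{s+1}$ equals $M+[r_s]$, with $0$ added exactly if the array fires at time $s+1$. Only the first rule fits into $W_0$, and only with $h=0$. This proves the claim for $s=0$.

Assume the claim for $s$. The only pairs of consecutive integers in $W_{s+1}$ have the form $\{iM+1,iM+2\}$. So the first rule does not fit. Every other left side contains $\{1,2\}$, so it can fit only when $M$ divides $h$. It then fits exactly when its word occurs at the corresponding position of $r_s$. The three middle rules therefore produce $M+[r_{s+1}]$. The last rule can fit only with $h=M$, and it produces $0$ exactly when cell 1 is in $F$ after $s$ steps. ∎

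### 5.2 The Mechanism

Agent 1 wants a payment from agent 3 and tries to coerce agent 2 into collecting it. Coercion will be possible exactly when agent 1 wins the counter game from $0$. Let $N=8+2\max\{|d|:d\in D\in\mathcal D\}$.

**Mechanism 10.** The game $G_3$ has three agents and omits the parts in brackets. The game $G_4$ has four agents and includes them.

1. Agent 1 **rests** or **arms**. Arming costs agent 1 an amount $N+1$. [After agent 1 arms, agent 4 **consents** or **refuses**. A refusal leaves the round unarmed, but the cost is still paid.]
2. In an unarmed round, agent 3 **pays**, **burns** or **passes**. After a pass, agent 2 **burns** or keeps the **peace**.
3. In an armed round, agent 3 **gambles**, **burns** or **passes**.
   - After a pass, agent 2 **burns**, **takes** or **gives**.
   - In a gamble, agent 1 picks $D\in\mathcal D$ and agent 2 picks $d\in D$. [Agent 3 may then **skim**.]

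Apart from the cost of arming, the payoffs are as follows.

| outcome | $u_1$ | $u_2$ | $u_3$ | [$u_4$] |
|---|---|---|---|---|
| peace | $0$ | $0$ | $0$ | $0$ |
| pay | $1$ | $-1$ | $-15$ | $-1$ |
| burn | $0$ | $-15$ | $-22$ | $-1$ |
| take | $0$ | $7$ | $-7$ | $-1$ |
| give | $0$ | $-7$ | $7$ | $1$ |
| gamble | $0$ | $-2d$ | $-2d$ | $1$ |
| [skimmed gamble] | $0$ | $8-2d$ | $1-2d$ | $-1$ |

In the equilibrium of one round, agent 1 rests, agent 3 passes and agent 2 keeps the peace. So $E(G_3)$ and $E(G_4)$ are both $\{0\}$.

**Lemma 11.** *If a play of $G_3^T$ or $G_4^T$ has payoff $u\ne0$ with $u_1\ge0$, then $u_2\le-1$, $u_3\le-15$ and, in $G_4^T$, $u_4\le-1$.*

*Proof.* Suppose there are $p$ payments and agent 1 arms $a$ times, so $p\ge(N+1)a$. If $p=0$, the play consists of peace and at least one burn. Otherwise $p-1\ge Na$. Each agent other than 1 gains only in armed rounds, and at most $N$ in each. So $p-1$ of the payments cancel all its gains, and the remaining payment gives the bound. ∎

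**Theorem 12.** *Let $T\ge1$.*

- *(a) If $0\notin W_T$, then $G_3^T$ and $G_4^T$ are resilient.*
- *(b) If $0\notin W_t$ for all $t\le T$, then $G_3^T$ is also 2-resilient, and $G_4^T$ is $k$-resilient for every $k$.*
- *(c) If $0\in W_T$, then agent 1 gets at least $1$ in every equilibrium of $C_{(1,2)}(G_3^T)$, $C_{(1,2,3)}(G_3^T)$ and $C_{(1,2,4,3)}(G_4^T)$.*

*Proof of (a) and (b).* Agent 1 can guarantee $0$ by resting. By Lemma 11, it suffices to show that every equilibrium has $u_2\ge0$, $u_3\ge-14$ or $u_4\ge0$.

Say that agent 2 *alternates* if it answers passes with peace in unarmed rounds, and with take, give, take, give, and so on in armed rounds. While agent 3 passes and agent 2 alternates, their running total $(u_2,u_3)$ is $(0,0)$ or $(7,-7)$. We distinguish three cases for the list $P$.

*Case 1: $3\in P$, and 2 does not precede 3.* Let $\tau$ be alternation. Let $\sigma=\sigma'$ tell agent 3 to pass until agent 2 departs from alternation, and to burn in all later rounds. Consider a play consistent with $\sigma$. If it contains a burn, then $u_2\le7+7-15<0$. If not, agent 2 departed at most in the last round, so $u_3\ge-14$. Lemma 5 with $a=-14$ and $b=0$ gives $u_3\ge-14$ in every equilibrium.

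*Case 2: $2\in P$, and 3 does not precede 2.* Suppose $0\notin W_r$. Agent 2 *retaliates* in the last $r$ rounds by burning after every pass and picking numbers as in the counter game. Thus, if all $r$ rounds are gambles, the sum $z$ of the numbers lies outside $\{1,2,3\}$.

Consider a play with passes and alternation in the first $T-r$ rounds and retaliation in the rest. We claim that
$$u_2\ge0\quad\text{or}\quad u_3<-7.\tag{1}$$
After the first phase, $u_2-u_3$ is $0$ or $14$. Each later round is a payment, a burn, a skimmed gamble or a plain gamble. These increase the difference by $14$, $7$, $7$ and $0$, respectively. If the final difference is at least $7$, then (1) holds. Otherwise the first phase ended at $(0,0)$ and all later rounds are plain gambles. Then $u_2=u_3=-2z$ with $z\le0$ or $z\ge4$, and again (1) holds.

Now apply Lemma 5 with $a=0$, $b=-7$, and $\tau$ the strategy that always passes. In (a), we have $3\in P$, so we may let $\sigma$ alternate and let $\sigma'$ retaliate in all $T$ rounds. In (b), let $\sigma=\sigma'$ alternate until the first round in which agent 3 does not pass, and retaliate from that round on. Either way, every equilibrium has $u_2\ge0$.

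*Case 3: $P$ contains neither 2 nor 3.* This case is needed only for $G_4$ in (b). If $4\in P$, agent 4 can commit to always refusing. All rounds are then unarmed, and by backward induction they all end in peace. So every equilibrium has $u_4\ge0$.

If $P=(1)$, fix any cut. We show by backward induction that agents 2, 3 and 4 get $0$ from the start of any round onwards. Assume this for the later rounds. If the current round is armed, agent 3 skims after any gamble and agent 2 takes after a pass, so agent 4 gets $-1$. If it is unarmed, it ends in peace. Hence agent 4 refuses whenever asked, which completes the induction. ∎

*Proof of (c).* We first give agent 1 a *threat*: a cut such that, whichever cut agent 2 makes, every equilibrium afterwards has $u_2\le-2$. Fix a strategy for picking sets that starts from $0$ and keeps the counter in $W_r$ when $r$ rounds remain. By Lemma 9, the counter is then never negative.

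In $G_3^T$, agent 1 arms and follows this strategy as long as every previous round was a gamble, and rests afterwards. If agent 3 always gambles, then $u_2=u_3\in\{-2,-4,-6\}$. So every equilibrium has $u_3\ge-6$. In any other play, both running totals are nonpositive before the first round that is not a gamble. That round is armed, so it costs agent 2 or agent 3 at least $7$, and neither gains later. Hence $u_3\ge-6$ implies $u_2\le-2$.

In $G_4^T$, the threat depends on the commitments of agents 4 and 3.

- If agent 4 does not commit to always consenting, agent 1 always rests. Then $u_4\le0$.
- If agent 4 does, and agent 3 commits to a designated strategy that gambles whenever possible and never skims, agent 1 always arms and follows the counter strategy. Then $u_2=u_3\in\{-2,-4,-6\}$ and $u_4=T$.
- Otherwise agent 1 arms only in round 1, and picks $D^+$ in a gamble. The only play with $u_3\ge-6$ is then a give followed by peace. It has $u_2=-7$ and $u_4=1$.

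Once agent 4 commits to consenting, agent 3 can secure $-6$, so every equilibrium has $u_2\le-2$ and $u_4\ge1$. Agent 4 therefore makes this commitment, and the threat works.

In either game, let $\rho$ be a strategy of agent 2 that burns after a pass in round 1 and keeps the peace in later unarmed rounds. Agent 1 can make the following commitment.

> "*If agent 2 commits to $\rho$, I will always rest. Otherwise I will carry out the threat.*"

After $\rho$, the unique best play for agent 3 is to pay in round 1 and pass afterwards. This gives $u_2=-1>-2$. So agent 2 commits to $\rho$, and agent 1 gets $1$. ∎

**Corollary 13.** *The following problems are $\Pi^0_1$-complete: reusability for any fixed $n\ge3$, 2-reusability for $n=3$, and strong reusability for any fixed $n\ge4$. For three-agent games that are not reusable, no computable function of $G$ bounds the least $T$ at which resilience fails. There is also a three-agent game $G$ such that $G^T$ is resilient if and only if $T$ is not prime.*

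*Proof.* For each $T$, all lists can be checked by expanding the commitments, so the problems lie in $\Pi^0_1$. By Lemma 9 and Theorem 12, the relevant game $G_3$ or $G_4$ has the property exactly when the array never fires. Further agents with no moves and zero payoffs change nothing. A computable bound on $T$ would decide reusability.

Fischer [Fis65] constructed an array whose first cell signals at step $t$ exactly when $t$ is prime. Started from its configuration at step 2, it fires exactly at the primes. Now apply Theorem 12 (a) and (c). ∎

*Remark.* The list $(1)$ has to be excluded for $G_3$ in Theorem 12 (b). Agent 1 can rest throughout if agent 3 pays in round 1, and otherwise arm in all later rounds and offer only $D^+$. Not paying then costs agent 3 at least $7(T-1)$, so it pays when $T\ge4$. Thus $G_3^T$ can be resilient without being 1-resilient, contrary to the downward closure theorem stated in [LS24]. We do not use that theorem, and this is why we treat strong reusability separately.

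## 6 Tightness

In this section, we show that undecidability needs two commitments and, for strong reusability, four agents.

Fix agent 1 as the leader and call the others *followers*. A strategy profile is *admissible* if the move at every node of a follower is optimal for that follower. The payoffs of admissible profiles are exactly the equilibrium payoffs of the games obtained by a cut for agent 1. Let $R$ be the set of these payoffs in the games $G^T$, over all $T\ge1$. By Lemma 4, and since the empty cut gives $0$,
$$E(C_1(G^T))=\{0\}\text{ for all }T\iff R\text{ contains no }x\neq0\text{ with }x_1\ge0.\tag{2}$$

For a node $w$ of $G$, define $R_w$ in the same way for the subgame at $w$ followed by any number of full rounds. Appending an admissible profile that ignores the earlier rounds shows $R_w+R\subseteq R_w$. In particular, $R$ is closed under addition. Since $0\in E(G)$, a payoff attained with some number of rounds is also attained with any larger number.

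We use the theorem of Mayr [May84] that reachability is decidable for vector addition systems with states. These are finite automata whose transitions add fixed integer vectors to counters that must stay nonnegative. The theorem extends to semilinear target sets, since a final phase can subtract a base and any number of periods.

**Theorem 14.** *For any number of agents, 1-reusability is decidable.*

*Proof.* It suffices to decide (2) for each choice of leader. We maintain a set $J$ of followers, and an integer $m(w)$ for every node $w$ whose parent is owned by an agent in $J$. There are two invariants.

- (I1) For every follower $j\notin J$, some $x\in R$ has $x_j<0$.
- (I2) If $j\in J$ owns the parent of $w$, some $x\in R_w$ has $x_j\le m(w)$.

Initially $J$ contains all followers and $m(w)=U$.

A *play from $w$* is a path from $w$ to a leaf of $G$, followed by finitely many full rounds. The *remaining payoff* at one of its nodes is the total of the current and later rounds. The play is *safe* if every $j\in J$ satisfies the following.

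- (S1) At each of its nodes owned by $j$, the remaining payoff of $j$ is at least $m(w')$ for every child $w'$.
- (S2) At the start of each round after the first, the remaining payoff of $j$ is nonnegative.

The payoff of a safe play from $w$ lies in $R_w$. To see this, append sufficiently many equilibrium rounds. If a follower $j$ leaves the original play for a node $w'$, continue with an admissible profile that gives $j$ no more than its remaining payoff. For $j\in J$, one exists by (I2) and (S1). For $j\notin J$, one exists by (I1) and $R_{w'}+R\subseteq R_{w'}$. Elsewhere, use any equilibrium. The resulting profile is admissible.

Apply the following rules until neither applies.

1. If a safe play from the root has $x_j<0$ for some $j\in J$, remove $j$ from $J$.
2. If $j\in J$ owns the parent of $w$ and a safe play from $w$ has $x_j<m(w)$, decrease $m(w)$ by one.

Both rules preserve the invariants. By (S2), safe plays have $x_j\ge-U$ for $j\in J$. So $m(w)$ never drops below $-U$, and the process stops.

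At that point, the play of every admissible profile from any node $w$ is safe. We prove this by induction on the number of later rounds, and then on the height of $w$. The play from the start of a later round is safe by induction, and rule 1 does not apply, which gives (S2). At a node of $j\in J$, the play that the profile prescribes from a child $w'$ is safe by induction. Since rule 2 does not apply, it gives $j$ at least $m(w')$. Optimality of the move of $j$ gives (S1). Hence $R$ is exactly the set of payoffs of safe plays from the root.

It remains to carry out the tests in the two rules and in (2). Generate a safe play backwards, one round at a time. Keep the remaining payoff of each $j\in J$ in a counter, so that (S2) is the requirement that counters stay nonnegative. For each other agent, use two counters that accumulate its gains and its losses. For a given leaf of $G$, condition (S1) is a set of constant lower bounds on counters. These are checked by subtracting constants and adding them back. Finally, the finitely many choices for the first round and the condition on $x$ define a semilinear target set. Every test is therefore decidable. ∎

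**Theorem 15.** *A three-agent game is strongly reusable if and only if it is 1-reusable and satisfies the following condition.*

> $(*)$ *There are no nonzero sum $x$ of leaf payoffs and agent $j$ such that $x_i\ge0$ for both $i\ne j$, and either $x_j\ge0$ or $v_j<0$.*

*In particular, strong reusability is decidable for three agents.*

*Proof.* Condition $(*)$ is homogeneous in $x$, so it can be checked by linear programming. Decidability then follows from the equivalence and Theorem 14.

*Necessity.* Suppose $G$ is strongly reusable and $x$ violates $(*)$ with $j=3$. For large $T$, some play $\pi$ of $G^T$ has payoff $x$, and $x_3\ge Tv_3$. Consider the order $(1,2,3)$. Let $\kappa$ be the cut of agent 2 that follows $\pi$ if agent 3 commits to doing so, and otherwise helps to hold agent 3 to $Tv_3$. Let agent 1 do the same after $\kappa$, and cut nothing elsewhere.

After $\kappa$, the vector $x$ is an equilibrium payoff. In the other branches, use an equilibrium of $C_{(2,3)}(G^T)$. It pays $0$, so none of these branches gives agent 2 more than $0\le x_2$. Thus $x$ is an equilibrium payoff after the cut of agent 1, and Lemma 4 gives a contradiction.

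*Sufficiency.* We will use the following enforcement principle.

> (E) Fix strategies in $G^T$ for agent 1 and for a set $S$ of followers. Let $y\in R$, and suppose that each $j\in S$ has some $y^j\in R$ with $y_j-y^j_j>2TU$. Then $z+y\in R$ for the payoff $z$ of some play consistent with these strategies.

Indeed, continue after round $T$ with $y$ if no member of $S$ has deviated, and with $y^j$ if $j$ was the first to do so. Solve the first $T$ rounds by backward induction with the strategy of agent 1 fixed. No member of $S$ is then the first to deviate.

Assume that $G$ is 1-reusable and satisfies $(*)$, but is not strongly reusable. Let $P$ be a shortest list for which some $C_P(G^T)$ has an equilibrium payoff $x\ne0$. After relabelling, $P$ is $(1,2)$ or $(1,2,3)$. By minimality the empty cut gives $0$, so $x_1\ge0$. Since $x_j\ge Tv_j$ for every $j$, condition $(*)$ implies $x_2,x_3<0$ and $v_2,v_3<0$.

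We claim that
$$y_2\ge0\text{ and }y_3\ge0\quad\text{for all }y\in R.\tag{3}$$
Suppose, say, that some element of $R$ is negative for agent 3. Use a large multiple of it as the punishment in (E), with $y=0$, $S=\{3\}$, and strategies that hold agent 2 to $Tv_2$. This gives an element of $R$ that is negative for agent 2. Now (E) with $y=0$ and $S=\{2,3\}$ gives $x\in R$, contradicting (2).

If $P=(1,2)$, the empty cut secures $0$ for agent 2 by (3), contradicting $x_2<0$. So $P=(1,2,3)$. By (3), agent 1 cannot force "$u_2<0$ or $u_3<0$" in $G^T$. Hence agents 2 and 3 can force "$u_2\ge0$ and $u_3\ge0$". By Lemma 5 and $x_2<0$, agent 2 cannot force "$u_2\ge0$ or $u_3<0$". So agents 1 and 3 have strategies $\alpha,\beta$ that force "$u_2<0$ and $u_3\ge0$".

Suppose some element of $R$ is positive for agent 3, and take a multiple $y$ of it with $y_3>2TU$. Applying (E) to $\alpha,\beta$ with $y^3=0$ gives an element of $R$ whose second coordinate is smaller by at least one and whose third is no smaller. Repeating this contradicts (3).

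Otherwise every element of $R$ gives agent 3 exactly $0$. Fix $\alpha$ and solve $G^T$ by backward induction, with agent 3 breaking ties in favour of $\beta$. The resulting play gives agent 3 payoff $0$. As long as this play has followed $\beta$, the move of $\beta$ guarantees agent 3 at least $0$, so it is optimal and is chosen. The whole play therefore follows $\alpha$ and $\beta$. It has $u_2<0$, again contradicting (3). ∎

Theorems 14 and 15 rely on reachability in vector addition systems and do not give efficient algorithms. We leave the exact complexity of these two cases open.
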